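# A Fixed Seed Pool Reproduces Full-Parameter Noisy Training, Uniformly in Dimension and Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated zeroth-order optimization with a finite seed pool confines a model with $d$ parameters to the span of $K$ random directions. Existing guarantees control only the gradient inside this span, or assume that the span captures the gradients. We show that the confinement has almost no effect on the distribution of the trained model. We study noisy training in the small-step limit, with the seed accumulator kept at constant norm. For every bounded Lipschitz loss, training in one fixed Gaussian pool and full-parameter noisy gradient descent produce models within total variation distance $O(\beta^{16}/\sqrt K)$. Here $\beta$ bounds the range and Lipschitz constant of the rescaled loss. The bound holds in every dimension and at every training time, with no convexity, effective-rank, or fast-mixing assumption. Up to the same error, the pool and accumulator can be simulated from the full-parameter model alone, and the rate $K^{-1/2}$ is optimal for this statement. Utility, stability, and unlearning guarantees for the last iterate therefore transfer to seed-encoded training.

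**Index Terms**—Federated learning, Zeroth-Order Optimization, Random Subspaces, Total Variation, Langevin Dynamics

## I. Introduction

Seed-based federated zeroth-order optimization (FedZOO) lets edge devices tune very large models with forward passes and short messages. In FedKSeed [2], all parties share $K$ seeds, each of which expands to a Gaussian direction in $\mathbb R^d$. The model is stored as $K$ coefficients, so its description grows neither with $d$ nor with the number of rounds. Yin et al. [1] add Gaussian noise to the coefficients. Their learner, FedZOO-NS, is stable in total variation (TV) and supports exact unlearning.

These methods are meant to replace full-parameter tuning, yet the model never leaves a random subspace of dimension $K\ll d$. The convergence theorem of [1] bounds only the gradient along the seeds. Its full-space version assumes that the seeds capture every gradient met in training, which is verified when those gradients lie in one low-dimensional subspace. Even an unconditional stationarity bound would not say which solution of a nonconvex problem is found, how it performs on new data, or what it reveals about the training set.

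A direct comparison with full-parameter training faces three obstacles. The two path laws are mutually singular, so likelihood ratios are unavailable. Nearby trajectories can separate exponentially fast, which defeats pathwise coupling. Finally, the sampling error of a fixed pool is never refreshed, and it may act for an exponentially long time before training reaches equilibrium. We therefore ask:

> *Can one finite seed pool, reused for an unlimited time, produce the same distribution of models as training all $d$ parameters?*

We answer this question positively for noisy training in the small-step limit. The paper makes four contributions.

1. We modify FedZOO-NS so that its accumulator starts at random and keeps a constant norm. The messages and client computations are unchanged.
2. We prove that the resulting model is within TV distance $O(\beta^{16}/\sqrt K)$ of the full-parameter model, uniformly in dimension and time. The required pool size is polynomial in $\beta$, although the mixing time can be exponential.
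3. Under a one-sided curvature bound, we obtain the explicit error $\beta^2(1+2\sqrt T)/\sqrt K$ at time $T$. For the complete seed-encoded state, the dependence on $\beta$ and $K$ is optimal.
4. We show that this state reveals almost nothing about the data beyond the current model. Last-iterate stability and unlearning guarantees therefore extend to it.

## II. Related Work

### A. Federated Zeroth-Order Optimization

MeZO [3] and DeComFL [4] obtain dimension-free convergence rates from fresh directions and Hessians of low effective rank. Li et al. [5] compare zeroth-order and first-order learning through the tangent kernel. FedKSeed [2] supports seed reuse by bounding the empirical mean of the perturbations, and chooses $K$ by appeal to intrinsic dimension. The closest analysis of a reused pool is that of Yin et al. [1], whose unlearning method builds on Ullah et al. [6]. None of these works compares output distributions with those of full-parameter training.

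### B. Training in Random Subspaces

Li et al. [7] observed that networks can be trained in small random subspaces. Larsen et al. [8] and Cheng et al. [9] study when such a subspace contains a point of low loss. Lacotte and Pilanci [10] analyze subspace minimizers of regularized convex problems. These results concern the points that a subspace contains, whereas ours identifies the distribution that training selects.

### C. Probabilistic Tools

Our sampling lemma is a Gaussian version, for frames, of the hypercontractive sampling argument of Klartag and Regev [11]. Comparing a process with a guessed density follows Yau's relative entropy method [12]. We also use canonical paths [13] and a separation into local and coarse errors in the spirit of [14]. Bonetto et al. [15] prove a related uniform-in-time approximation of a thermostat by a finite reservoir in the Kac model, which has no loss landscape.

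## III. Preliminaries

### A. Federated Zeroth-Order Optimization

Let $f$ be the federated objective and $w^0\in\mathbb R^d$ the pretrained model. The pool $Z\in\mathbb R^{d\times K}$ has independent standard Gaussian entries. An accumulator $a\in\mathbb R^K$ represents the model $w^0-\eta Za$.

In a round of FedZOO-NS [1], each of $m$ uniformly sampled clients takes $E$ local steps. A step evaluates central differences of width $\mu$ along $q$ random seeds for each of $b$ random samples. Each difference is clipped, divided by $bq$, perturbed by $\mathcal N(0,\sigma^2)$ noise, and added to the coordinate of its seed. The server averages the clients' increments.

### B. Full-Parameter Noisy Training

Fix a radius $s>0$ and a temperature $\tau>0$. We write models as $w^0+sw$ and put $V(w)=f(w^0+sw)/\tau$. Let $\gamma=\mathcal N(0,I_d)$. Full-parameter noisy gradient descent with weight decay is the diffusion
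$$
dW_t=-\big(W_t+\nabla V(W_t)\big)\,dt+\sqrt2\,dB_t,\qquad W_0\sim\gamma. \tag{1}
$$
Its generator is $\mathcal L=L-\nabla V\cdot\nabla$, where $L=\Delta-w\cdot\nabla$. We write $C_b^\infty$ for the bounded smooth functions whose derivatives are all bounded.

**Assumption 1 (Bounded Lipschitz loss).** $V\in C_b^\infty$, and for some $\beta\ge2$,
$$\sup V-\inf V\le\beta,\qquad \|\nabla V\|\le\beta.$$

Smoothness only justifies the calculus. No constant in the main theorem depends on second or higher derivatives.

### C. Seed Encoding of a Model

**Definition 1.** For a law $P$ on $\mathbb R^d$, draw independently $W\sim P$, a uniform unit vector $\theta\in\mathbb R^K$, and a Gaussian pool $Z'$. Set
$$Z=W\theta^\top+Z'(I-\theta\theta^\top).$$
The law of $(Z,\theta)$ is denoted by $\mathsf{Enc}(P)$.

The encoding uses nothing but $W$, and $Z\theta=W$. Hence it preserves TV distances. If $P$ has density $\rho$ with respect to $\gamma$, then $\mathsf{Enc}(P)$ has density $\rho(Z\theta)$ with respect to a Gaussian $Z$ and an independent uniform $\theta$.

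## IV. Our Method

### A. Normalizing the Accumulator

When $d\gg K$, the norm of $Z\theta$ reveals $\|\theta\|$ almost exactly. If $\|\theta\|$ has a continuous distribution, then the TV distance between $Z\theta$ and $\gamma$ tends to one as $d\to\infty$, even for a constant loss. We therefore hold the norm fixed. This also supplies the weight decay in (1).

> **Algorithm 1: FedZOO-NS with a Normalized Accumulator**
>
> 1. Draw $Z$ and a uniform unit vector $\theta^0$. Set $a^0=-s\theta^0/\eta$ and $\sigma^2=2m\tau/(\eta bq)$.
> 2. For $r=1,\dots,R$, run one round of FedZOO-NS from $a^{r-1}$. The server rescales the result to norm $s/\eta$ and calls it $a^r$.
> 3. Return $w^0+sZ\theta^R$, where $\theta^R=-\eta a^R/s$.

### B. The Small-Step Limit

Let each round represent time $\Delta t=(K-1)\eta E\tau/(Ks^2)$. Proposition 3 shows that, for small steps and inactive clipping, $\theta^r$ converges to a diffusion $\theta_t$ on the unit sphere. It starts from the uniform law and has generator
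$$
\mathcal L_Z=\frac1{K-1}\Big(\Delta_\theta-\nabla_\theta\big[V(Z\theta)\big]\cdot\nabla_\theta\Big), \tag{2}
$$
where $\nabla_\theta$ and $\Delta_\theta$ are the spherical gradient and Laplacian. We call this *pool training*. It also describes first-order noisy training on a sphere in a fixed random subspace.

## V. Theoretical Analysis

This section describes the results and the ideas behind them. Formal statements and proofs follow in the Appendix.

### A. Equivalence at Every Training Time

Theorem 2 gives an absolute constant $C$ such that, under Assumption 1, for every $d$ and $T$,
$$
\operatorname{TV}\big(Z\theta_T,\,W_T\big)\ \le\ \operatorname{TV}\big((Z,\theta_T),\,\mathsf{Enc}(W_T)\big)\ \le\ \frac{C\beta^{16}}{\sqrt K}. \tag{3}
$$
Here and below, random variables stand for their laws.

The proof starts from a guess. If $\rho_t$ is the density of $W_t$, then $\theta_t$ should have density close to $\rho_t(Z\theta)$. At any fixed $\theta$, the images under $Z$ of the $K-1$ tangent directions are Gaussian and independent of $Z\theta$. The guess therefore solves the equation of pool training up to a residual of order $K^{-1/2}$.

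Adding the residuals over time gives the finite-horizon bound of Theorem 1. To remove the horizon, we show that the diffusion on the sphere smooths out most of the residual. We cover the model space by overlapping cells that do not depend on $Z$. Pool training equilibrates quickly inside these cells, and the pool estimates the probability flows between them with small relative error. The total error is then controlled by entropy dissipation and by the total change of $\rho_t$. Both remain polynomial in $\beta$ over an infinite horizon.

### B. Optimality of the Rate

Proposition 2 shows that the second distance in (3) is at least of order $K^{-1/2}$ whenever training changes a second moment of the model. It also shows that the factor $\beta^2$ in Theorem 1 is necessary.

### C. Utility, Stability, and Unlearning

An observer who knows the pool can see that the model lies in its span. The second inequality in (3) shows that such an observer still learns almost nothing about the data beyond the model itself.

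Corollary 2 draws three consequences. For a typical pool, any test chosen independently of it has nearly the same outcome as under full-parameter training. The state $(Z,\theta_T)$ has nearly the same TV stability as the last iterate $W_T$. Approximate unlearning by continued training, as in Langevin unlearning [16], carries over to this state without a stored trajectory.

## VI. Conclusion

One fixed pool of Gaussian seeds reproduces the output distribution of full-parameter noisy training, for every bounded Lipschitz loss and at all times. The required pool size depends on the loss only through its range and Lipschitz constant.

The result has three limitations. It concerns the small-step limit, and we give no discretization rate. It uses the added noise, so it does not cover noise-free FedKSeed. The exponent $16$ is not optimized and does not justify the pool sizes used in practice.

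## Appendix: Complete Theoretical Analysis

The letters $C,c$ denote positive absolute constants. We write $d\theta$ for the uniform probability measure on the sphere, and $\tilde F(\theta)=F(Z\theta)$. An *$N$-frame* is a list of $N$ orthonormal vectors in $\mathbb R^K$. Random frames are uniform and independent of $Z$.

Shift $V$ so that $\int e^{-V}d\gamma=1$. Let $\rho_t$ be the density of $W_t$ with respect to $\gamma$, and put $g_t=e^V\rho_t$ and $\psi_t=\log g_t$. Reversibility gives
$$
\dot g=\mathcal Lg,\qquad \dot\psi=L\psi+\nabla\log\rho\cdot\nabla\psi,\qquad \int\chi\,\dot\rho\,d\gamma=-\int\rho\,\nabla\chi\cdot\nabla\psi\,d\gamma. \tag{4}
$$
Similarly, if $h_t$ is the density of $\theta_t$ given $Z$, then $u_t=e^{\tilde V}h_t$ solves $\dot u=\mathcal L_Zu$.

The *standard start* is $\rho_0=1$ and $h_0=1$, so that $\psi_0=V$. For unlearning we also allow any initial probability density $\rho_0$ for which $\psi_0$ meets the conditions placed on $V$ in Assumption 1. In that case $h_t$ evolves from $h_0=\tilde\rho_0$.

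By the maximum principle, $\psi_t$ has oscillation at most $\beta$. Thus $\log\rho_t$ has oscillation at most $2\beta$, and $|\log\rho_t|\le2\beta$. The spatial derivatives of $g_t$ are bounded on bounded time intervals, which justifies all integrations by parts.

Besides Gaussian concentration, we use the following published facts.

- **(F1)** Let $T_\alpha F(x)=\mathbb EF(\alpha x+\sqrt{1-\alpha^2}\,\xi)$ with $\xi$ standard Gaussian. Then $\|T_\alpha F\|_2\le\|F\|_{1+\alpha^2}$ (Nelson's inequality [17]).
- **(F2)** If standard Gaussian vectors $Y_1,\dots,Y_p$ are jointly Gaussian with joint covariance at most $2I$, then $\mathbb E\prod_j|F(Y_j)|\le\|F\|_2^p$ [18, Thm. 1].
- **(F3)** For $k\le K$, the singular values of a standard Gaussian $K\times k$ matrix lie within $\sqrt k+x$ of $\sqrt K$, except with probability $2e^{-x^2/2}$ [19, Cor. 5.35].
- **(F4)** Under Assumption 1, $\int\rho\psi\,d\gamma\le\frac12e^\beta\int\rho\|\nabla\psi\|^2d\gamma$ (Gaussian log-Sobolev inequality and Holley–Stroock perturbation [17]).
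- **(F5)** For $1<p\le2$, a symmetric Markov semigroup extends analytically to contractions of $L^p$ on the sector $|\arg t|<\pi(1-1/p)$ [20, Ch. III, Thm. 1 and its proof].

### A. Regularity of Full-Parameter Training

We first derive dimension-free estimates for (1). They do not involve the pool.

**Lemma 1 (Gradient bound).** There is $\Gamma=C\beta^2$ such that $\|\nabla\psi_t\|_\infty+\beta\le\Gamma$ for all $t$. In particular, $\|\nabla\log\rho_t\|\le\Gamma$.

*Proof.* Let $P_r=e^{rL}$. Suppose $|F|\le g$, where $\log g$ has oscillation at most $\beta$. Mehler's formula gives
$$\nabla P_rF(w)=(e^{2r}-1)^{-1/2}\,\mathbb E\big[\xi\, F(e^{-r}w+\sqrt{1-e^{-2r}}\,\xi)\big].$$
Project on a unit vector $v$ and split at $|v\cdot\xi|=\sqrt{2\beta}$. The expectation is then at most $(\sqrt{2\beta}+1)P_rg$, so
$$\|\nabla P_rF\|\le2\sqrt{\beta/r}\;P_rg. \tag{5}$$

Fix $T$ and let $G=\sup_{t\le T}\|\nabla\psi_t\|_\infty$, which is finite and may be assumed positive. Put $r_0=1/(\beta G)$. Then $\dot g_t=Lg_t+F_t$ with $|F_t|\le g_t/r_0$. Since $\partial_r(P_{t-r}g_r)=P_{t-r}F_r$, we get $P_{t-r}g_r\le e\,g_t$ whenever $0\le t-r\le r_0$.

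With $t_0=\max\{0,t-r_0\}$, write
$$g_t=P_{t-t_0}g_{t_0}+\int_{t_0}^tP_{t-r}F_r\,dr.$$
The first term has gradient at most $e\beta g_t$ if $t_0=0$, and at most $2e\sqrt{\beta/r_0}\,g_t$ otherwise, by (5). The integral has gradient at most $4e\sqrt{\beta/r_0}\,g_t$, again by (5). Hence $G\le e\beta+6e\beta\sqrt G$, which gives $G\le C\beta^2$. ∎

Define
$$
I_t=\int\rho\|\nabla\psi\|^2d\gamma,\qquad J_t=\int\rho\,\dot\psi^2d\gamma,\qquad A_t=\int\rho\|\nabla^2\psi\|_F^2\,d\gamma,
$$
$$
Q_t=J_t+\Gamma^2I_t,\qquad M_t=\nabla^2\psi+\nabla\log\rho\,\nabla\psi^\top.
$$

**Lemma 2 (Estimates over an infinite horizon).** We have $\int\rho_t\|M_t\|_F^2\,d\gamma\le CQ_t$, and
$$
\int_0^\infty Q_t\,dt\le C\beta^5,\qquad e^{-\beta/2}\int_0^\infty\sqrt{Q_t}\,dt\le C\beta^{5/2},\qquad\int_0^\infty\|\dot\rho_t\|_{L^1(\gamma)}\,dt\le C\beta^{5/2}.
$$

*Proof.* Bochner's identity reads
$$\tfrac12L\|\nabla\psi\|^2=\|\nabla^2\psi\|_F^2+\|\nabla\psi\|^2+\nabla\psi\cdot\nabla L\psi.$$
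Integrating it against $\rho$ and using (4) gives
$$
A_t\le-\int\rho\,\nabla\log\rho^\top\nabla^2\psi\,\nabla\psi\,d\gamma+\int\rho\,\dot\psi\,L\psi\,d\gamma\le\Gamma\sqrt{A_tI_t}+J_t+\Gamma\sqrt{J_tI_t}.
$$
Thus $A_t\le CQ_t$, which proves the bound on $M_t$.

The entropy $H_t=\int\rho\psi\,d\gamma$ satisfies $\dot H=-I$ and $H_0\le\beta$. By (F4), $H_t\le\beta e^{-2\lambda t}$ with $\lambda=e^{-\beta}$. Integration by parts in time gives $\int_0^\infty e^{\lambda t}I_t\,dt\le2\beta$. By (4),
$$\dot I=\int\rho\,\dot\psi\|\nabla\psi\|^2d\gamma-2J\le-J+\Gamma^2I/4.$$
Multiplying by $e^{\lambda t}$, integrating, and using $I_0\le\beta^2$ yields
$$\int_0^\infty e^{\lambda t}Q_t\,dt\le C\Gamma^2\beta\le C\beta^5. \tag{6}$$
The first two time integrals follow from (6) and Cauchy–Schwarz.

For the third, note that $\|\dot\rho_t\|_1\le\sqrt{Q_t}$. The integral of $e^{-\lambda t}$ over $[0,1]\cup[\beta e^\beta,\infty)$ is at most $2$. By (6), these times contribute at most $C\beta^{5/2}$.

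For the remaining times, apply (F5) in $L^p(e^{-V}\gamma)$ with $p=1+1/\beta$. Since $\|g_0\|_1=1$ and $g_0\le e^\beta$, we have $\|g_0\|_p\le e$. Cauchy's estimate gives $\|\dot\rho_t\|_1\le\|\dot g_t\|_p\le C\beta/t$. The integral of this bound over $[1,\beta e^\beta]$ is at most $C\beta^2$. ∎

### B. The Residual and the Finite-Horizon Bound

The guess $\tilde\rho_t$ fails to solve the equation of pool training by the residual
$$\mathcal R_t=e^{-\tilde V}\big(\mathcal L_Z\tilde g_t-\widetilde{\mathcal Lg_t}\big).$$
We measure its effect with a smoothed $L^1$ distance. For $0<\delta\le1$, put
$$D_t(Z)=\int\sqrt{(h_t-\tilde\rho_t)^2+\delta^2\tilde\rho_t^2}\;d\theta.$$
Then $D_t\ge\|h_t-\tilde\rho_t\|_1$ and $\mathbb ED_0=\delta$.

**Lemma 3 (Residual and dissipation).** For every fixed $\theta$,
$$\mathbb E\big[(\mathcal R_t/\tilde\rho_t)^2\,\big|\,Z\theta=w\big]\le\frac{2\|M_t(w)\|_F^2}{K-1}. \tag{7}$$
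Moreover, there is a function $\phi_t(Z,\theta)$, smooth in $\theta$ and bounded in absolute value by $1+\delta$, such that
$$\dot D_t\le\int\phi_t\mathcal R_t\,d\theta-\frac\delta4\int\tilde\rho_t\,\frac{\|\nabla_\theta\phi_t\|^2}{K-1}\,d\theta. \tag{8}$$

*Proof.* Let $v_1,\dots,v_{K-1}$ be an orthonormal basis of $\theta^\perp$. The vectors $\zeta_k=Zv_k$ are independent standard Gaussians, independent of $w=Z\theta$. Differentiating along great circles gives
$$\Delta_\theta\tilde g=\sum_k\zeta_k^\top\nabla^2g\,\zeta_k-(K-1)\,w\cdot\nabla g.$$
Since $\nabla^2g-\nabla V\nabla g^\top=gM$, it follows that
$$\mathcal R/\tilde\rho=\frac1{K-1}\sum_k\big(\zeta_k^\top M\zeta_k-\operatorname{tr}M\big).$$
Each summand is centered with variance at most $2\|M\|_F^2$. This proves (7).

Let $r=u/\tilde g$ and $\Phi(r)=\sqrt{(r-1)^2+\delta^2}$, so that $D=\int e^{-\tilde V}\tilde g\,\Phi(r)\,d\theta$. Put
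$$\phi=r\Phi'(r)-\Phi(r)=(r-1-\delta^2)/\Phi(r).$$
Then $|\phi|\le1+\delta$. Differentiating in time and integrating by parts gives
$$
\dot D=\int e^{-\tilde V}\big(\Phi'(r)\,\mathcal L_Zu-\phi\,\mathcal L_Z\tilde g\big)d\theta+\int\phi\mathcal R\,d\theta=-\int\tilde\rho\,\Phi''(r)\frac{\|\nabla_\theta r\|^2}{K-1}\,d\theta+\int\phi\mathcal R\,d\theta.
$$
We have $\Phi''=\delta^2/\Phi^3$ and $r\le1+\Phi\le2\Phi/\delta$, so $r^2\Phi''\le4/\delta$. Since $\nabla_\theta\phi=r\Phi''\nabla_\theta r$, inequality (8) follows. ∎

Dropping the negative term in (8) already gives a bound for a finite horizon.

**Theorem 1 (Finite horizon).** Let $V\in C_b^\infty$ satisfy $\|\nabla V\|\le\beta$ and $\nabla^2V\succeq-\beta^2I$, where $\beta\ge1$. No bound on its range is required. From the standard start, for all $d$, $T$, and $K\ge2$,
$$\operatorname{TV}\big((Z,\theta_T),\mathsf{Enc}(W_T)\big)\le\frac{\beta^2(1+2\sqrt T)}{\sqrt K}.$$

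*Proof.* The distance equals $\frac12\mathbb E\|h_T-\tilde\rho_T\|_1$. Lemma 3 does not use the range of $V$. Letting $\delta\to0$ in it bounds the distance by
$$\frac1{\sqrt K}\int_0^T\!\!\int\rho_t\|M_t\|_F\,d\gamma\,dt\le\frac1{\sqrt K}\int_0^T\big(\sqrt{A_t}+I_t+\beta\sqrt{I_t}\big)dt.$$
Gaussian concentration gives $1=\int e^{-V}d\gamma\le\exp(\beta^2/2-\int V\,d\gamma)$. Hence $\int_0^\infty I_t\,dt\le H_0=\int V\,d\gamma\le\beta^2/2$. The Bakry–Émery identity [17] gives
$$\dot I=-2A-2I-2\int\rho\,\nabla\psi^\top\nabla^2V\,\nabla\psi\,d\gamma\le-2A+2\beta^2I.$$
Therefore $\int_0^\infty A_t\,dt\le\beta^4$. Cauchy–Schwarz in time completes the proof. ∎

### C. Sampling with a Fixed Pool

To remove the horizon, we need the pool to represent even exponentially rare events with small relative error. For a function $\Psi$ on $\mathbb R^{d\times N}$, let $\overline\Psi$ be its Gaussian mean. Let $\widehat\Psi(Z)=\mathbb E_U\Psi(ZU)$ be its average over $N$-frames $U$.

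**Lemma 4 (Sampling).** Let $\nu\ge2$, let $p\ge2$ be even, and let $K\ge Cp\nu^2(N+\nu)$. Then
$$\|\widehat\Psi-\overline\Psi\|_p\le C\nu\sqrt{\frac{pN}K}\,\big(\|\Psi\|_1+e^{-\nu}\|\Psi\|_p\big).$$

*Proof.* Let $\Psi_0(X)=\frac12(\Psi(X)+\Psi(-X))-\overline\Psi$. Since $U$ and $-U$ have the same law,
$$\mathbb E(\widehat\Psi-\overline\Psi)^p=\mathbb E\prod_{j=1}^p\Psi_0(ZU_j),$$
where the $U_j$ are independent frames. Condition on them. Their joint Gram matrix is $I+S$, where $S$ has zero diagonal blocks. Put $\varepsilon=\|S\|_{\rm op}$.

Suppose $0<\varepsilon\le1/\nu$. In law, we may write
$$ZU_j=\sqrt\varepsilon\,Y_j+\sqrt{1-\varepsilon}\,\xi_j,$$
where the $\xi_j$ are independent standard Gaussian matrices. The rows of $[Y_1,\dots,Y_p]$ are independent, with covariance $I+S/\varepsilon$. This covariance lies between $0$ and $2I$ and has identity diagonal blocks. By (F2), the conditional expectation of the product is at most $\|T_{\sqrt\varepsilon}\Psi_0\|_2^p$. The function $\Psi_0$ has no Hermite components of degree below two, so (F1) gives
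$$\|T_{\sqrt\varepsilon}\Psi_0\|_2\le\nu\varepsilon\,\|T_{1/\sqrt\nu}\Psi_0\|_2\le\nu\varepsilon\,\|\Psi_0\|_{1+1/\nu}.$$
For $\varepsilon>1/\nu$ we use Hölder's inequality instead, and for $\varepsilon=0$ the product has mean zero. Together,
$$\|\widehat\Psi-\overline\Psi\|_p\le2\nu\,\|\min\{\varepsilon,1\}\|_p\,\|\Psi\|_{1+1/\nu}+2\,\mathbb P(\varepsilon>1/\nu)^{1/p}\|\Psi\|_p.$$

Realize $U_j=G_j(G_j^\top G_j)^{-1/2}$ with Gaussian $G_j$. Applying (F3) to $[G_1,\dots,G_p]$ gives
$$\mathbb P\Big(\min\{\varepsilon,1\}>12\,\frac{\sqrt{pN}+x}{\sqrt K}\Big)\le2e^{-x^2/2}.$$
Hence $\|\min\{\varepsilon,1\}\|_p\le C\sqrt{pN/K}$. By the assumption on $K$,
$$\mathbb P(\varepsilon>1/\nu)^{1/p}\le2e^{-cK/(p\nu^2)}\le Ce^{-\nu}\nu\sqrt{p/K}.$$
Finally, interpolation gives $\|\Psi\|_{1+1/\nu}\le e^2\max\{\|\Psi\|_1,e^{-\nu}\|\Psi\|_p\}$. ∎

**Corollary 1 (Relative error).** Let $N\le\nu$ and $K\ge C\nu^4$, and let $\Psi$ take values in $[e^{-\nu/2},e^{\nu/2}]$. Then $\overline\Psi/2\le\widehat\Psi\le2\overline\Psi$, except with probability $e^{-\nu}$. The same holds when $U$ is drawn orthogonally to at most three given vectors and $\Psi$ also depends on their images under $Z$. In that case $\overline\Psi$ keeps those images fixed.

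*Proof.* Apply Lemma 4 with an even $p\in[\nu,\nu+2]$. It gives $\|\widehat\Psi/\overline\Psi-1\|_p\le1/(2e)$, and Markov's inequality proves the first claim. For the second, condition on the given images. The restriction of $Z$ to the orthogonal complement is an independent Gaussian pool with at least $K-3$ columns. ∎

### D. Cells and a Local Poincaré Inequality

Fix $t$ and drop it from the notation. Set
$$n=\lceil100\,\Gamma^2\beta\rceil\le C\beta^5,\qquad\nu=20n\beta\le C\beta^6,$$
and assume $K\ge C\nu^4$.

We construct the cells by splitting a model into $n$ Gaussian pieces and resampling the pieces one at a time. For $X=(x_1,\dots,x_n,x_1',\dots,x_n')\in\mathbb R^{d\times2n}$, put
$$w_i=\frac{x_1'+\dots+x_i'+x_{i+1}+\dots+x_n}{\sqrt n},\qquad c_i=w_i-\frac{x_i'}{\sqrt n}=w_{i-1}-\frac{x_i}{\sqrt n}.$$
With $\rho^*(x)=\mathbb E\rho(x+\xi/\sqrt n)$, define
$$\Lambda(X)=\rho(w_0)\prod_{i=1}^n\frac{\rho(w_i)}{\rho^*(c_i)}.$$
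This is the density of one sweep of a stationary Gibbs sampler. For standard Gaussian $X$,
$$
\mathbb E[\Lambda\mid w_0]=\rho(w_0),\qquad\mathbb E[\Lambda\mid w_n]=\rho(w_n),\qquad\mathbb E[\Lambda\mid c_i,x_i,x_i']=\frac{\rho(w_{i-1})\rho(w_i)}{\rho^*(c_i)}. \tag{9}
$$
Indeed, integrating $x_n',x_{n-1}',\dots$ in this order removes the factors $\rho(w_j)/\rho^*(c_j)$. Integrating $x_1,x_2,\dots$ removes the factors $\rho(w_{j-1})/\rho^*(c_j)$.

Under the Gaussian law, $w_0$ and $w_n$ are independent standard Gaussians. Define
$$\kappa(w,y)=\mathbb E[\Lambda\mid w_0=w,\ w_n=y],\qquad k_y(w)=\kappa(w,y)/\rho(w).$$
We call $k_y$ the *cell* with label $y$. The cells satisfy
$$
\int k_y\,d\gamma(y)=1,\qquad\int\kappa(w,y)\,d\gamma(w)=\rho(y),\qquad|\log k_y|\le2n\beta,\qquad\|\nabla\log k_y\|\le2n\Gamma. \tag{10}
$$
The two identities follow from (9). The first bound holds because $\rho(w_i)/\rho^*(c_i)\in[e^{-2\beta},e^{2\beta}]$. For the second, realize the conditioning on $w_0=w$ as $x_i=w/\sqrt n+\xi_i-\frac1n\sum_j\xi_j$. Then every $w_i$ and $c_i$ is $1$-Lipschitz in $w$, while $\log\rho$ and $\log\rho^*$ are $\Gamma$-Lipschitz.

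A *test function* is a measurable $\phi(Z,\theta)$ that is $C^1$ in $\theta$ and satisfies $|\phi|\le2$. Its energy is
$$\mathcal E(\phi)=\mathbb E\int\tilde\rho\,\frac{\|\nabla_\theta\phi\|^2}{K-1}\,d\theta=\mathbb E\big[\rho(Z\theta)\,(v\cdot\nabla_\theta\phi)^2\big],$$
where $(\theta,v)$ is a random $2$-frame. Let $\phi^y$ be the mean of $\phi(Z,\cdot)$ under the normalized weight $\kappa(Z\theta,y)\,d\theta$. The average variance inside the cells is
$$\mathcal V(\phi)=\mathbb E\iint\big(\phi(\theta)-\phi^y\big)^2\kappa(Z\theta,y)\,d\theta\,d\gamma(y).$$

**Lemma 5 (Local Poincaré inequality).** Every test function satisfies
$$\mathcal V(\phi)\le C\big(n\,\mathcal E(\phi)+e^{-\beta}\big).$$

*Proof.* All weights below lie in $[e^{-\nu/2},e^{\nu/2}]$. Each use of Corollary 1 therefore costs a factor of two and an additive error $Ce^{-\nu/2}$. These errors total at most $Cn^2e^{-\nu/2}\le Ce^{-\beta}$, so we omit them from the displays.

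*Step 1: move the label into the pool.* By Corollary 1 and (10), we may assume $\int\kapp a(Z\theta,y)\,d\theta\ge\rho(y)/2$. Write a variance as half the mean squared difference of two independent copies. For independent uniform $\theta,\theta'$, this gives
$$\mathcal V\le\mathbb E\Big[(\phi(\theta)-\phi(\theta'))^2\int\frac{\kappa(Z\theta,y)\,\kappa(Z\theta',y)}{\rho(y)}\,d\gamma(y)\Big].$$
Let $\theta''$ be a uniform unit vector orthogonal to both. Corollary 1 replaces $y$ by $Z\theta''$:
$$\mathcal V\le2\,\mathbb E\Big[(\phi(\theta)-\phi(\theta'))^2\,\frac{\kappa(Z\theta,Z\theta'')\,\kappa(Z\theta',Z\theta'')}{\rho(Z\theta'')}\Big].$$

*Step 2: reduce to an orthogonal pair.* Consider the alternative law in which $\theta''$ is uniform and $\theta,\theta'$ are independent and uniform on its equator. Both laws are invariant under the orthogonal group, so each is determined by the law of $x=\theta\cdot\theta'$. The densities of $x$ are proportional to $(1-x^2)^{(K-3)/2}$ and $(1-x^2)^{(K-4)/2}$. Their ratio is $\sqrt{1-x^2}$ divided by its mean under the alternative law. That mean is at least $1-1/(K-1)\ge1/2$.

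We may therefore switch to the alternative law at a factor of two. Next use
$$(\phi(\theta)-\phi(\theta'))^2\le2(\phi(\theta)-\phi(\theta''))^2+2(\phi(\theta')-\phi(\theta''))^2.$$
By Corollary 1 and (10), the average of $\kappa(Z\theta',Z\theta'')$ over $\theta'$ may be replaced by $2\rho(Z\theta'')$. By symmetry,
$$\mathcal V\le C\,\mathbb E\big[(\phi(\theta)-\phi(\theta''))^2\kappa(Z\theta,Z\theta'')\big], \tag{11}$$
where $(\theta,\theta'')$ is a random $2$-frame.

*Step 3: run the sweep inside the pool.* Let $U$ be a random $2n$-frame and put $X=ZU$. Then $w_i=Z\theta_i$, where $\theta_i$ is the corresponding unit combination of the columns of $U$. The pair $(\theta_0,\theta_n)$ is a random $2$-frame. After a fixed orthogonal change of basis in $\mathbb R^{2n}$, the rest of $U$ is a uniform frame orthogonal to this pair. By Corollary 1, we may replace $\kappa$ in (11) by $\Lambda(ZU)$. Cauchy–Schwarz then gives
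$$\mathcal V\le Cn\sum_{i=1}^n\mathbb E\big[(\phi(\theta_i)-\phi(\theta_{i-1}))^2\Lambda(ZU)\big].$$
The points $\theta_{i-1}$ and $\theta_i$ depend only on the $3$-frame $(v_0,v_1,v_2)$ in the span of $U$ that represents $(c_i/\sqrt{1-1/n},\,x_i,\,x_i')$. Averaging over the rest of $U$, by Corollary 1 and (9),
$$\mathcal V\le Cn\sum_{i=1}^n\mathbb E\Big[(\phi(\theta_i)-\phi(\theta_{i-1}))^2\,\frac{\rho(w_{i-1})\rho(w_i)}{\rho^*(c_i)}\Big]. \tag{12}$$

*Step 4: bound one move.* Join $\theta_{i-1}$ to $\theta_i$ by the arc
$$\theta(\alpha)=\sqrt{1-1/n}\;v_0+(\cos\alpha\,v_1+\sin\alpha\,v_2)/\sqrt n,\qquad0\le\alpha\le\pi/2.$$
Its velocity is $v(\alpha)/\sqrt n$, and $(\theta(\alpha),v(\alpha))$ is a random $2$-frame for every $\alpha$. Given the frame and $Z\theta(\alpha)$, the derivative $Y_\alpha=\partial_\alpha\log\rho(Z\theta(\alpha))$ is therefore centered Gaussian with variance at most $\Gamma^2/n$. Thus $\mathbb E\exp(nY_\alpha^2/4\Gamma^2)\le\sqrt2$, and Jensen's and Markov's inequalities give
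$$\mathbb P\Big(\int_0^{\pi/2}|Y_\alpha|\,d\alpha>1\Big)\le\sqrt2\,e^{-n/(\pi^2\Gamma^2)}.$$
Gaussian concentration in $x_i$ and Jensen's inequality also give
$$\mathbb P\big(\rho(w_{i-1})>e\,\rho^*(c_i)\big)\le e^{-n/(2\Gamma^2)}.$$

The two events have total probability at most $3e^{-10\beta}$. On them, the weight in (12) is at most $e^{4\beta}$. Off them, it is at most $e^2\rho(Z\theta(\alpha))$ for every $\alpha$. Moreover,
$$(\phi(\theta_i)-\phi(\theta_{i-1}))^2\le\frac\pi{2n}\int_0^{\pi/2}\big(v(\alpha)\cdot\nabla_\theta\phi(\theta(\alpha))\big)^2d\alpha.$$
Each expectation in (12) is therefore at most $C\mathcal E(\phi)/n+Ce^{-6\beta}$. Since $n^2e^{-6\beta}\le Ce^{-\beta}$, the lemma follows. ∎

### E. Equivalence at Every Training Time

We can now bound the residual by the energy that appears with a negative sign in (8).

**Proposition 1 (Residual against a test function).** If $K\ge C\nu^4$, then every test function satisfies
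$$\mathbb E\int\phi\,\mathcal R\,d\theta\le\frac{C\nu}{\sqrt K}\Big[n\big(\sqrt{n\mathcal E(\phi)}+e^{-\beta/2}\big)\sqrt{Q}+\|\dot\rho\|_1\Big].$$

*Proof.* For each $Z$, extend the cell means to the model space by
$$\chi(w)=\int\phi^y\,k_y(w)\,d\gamma(y).$$

*Error inside the cells.* Jensen's inequality gives $\mathbb E\int\tilde\rho\,(\phi-\tilde\chi)^2d\theta\le\mathcal V(\phi)$. By Cauchy–Schwarz, (7), and Lemma 2,
$$\mathbb E\int(\phi-\tilde\chi)\mathcal R\,d\theta\le C\sqrt{\mathcal V(\phi)\,Q/K}. \tag{13}$$

*Decomposition of the remainder.* Integration by parts on the sphere gives
$$\int\tilde\chi\,\mathcal R\,d\theta=-\widehat\Psi,\qquad\Psi(w,z)=\rho\,(z\cdot\nabla\chi)(z\cdot\nabla\psi)+\chi\dot\rho,$$
where the hat averages over $2$-frames with $\chi$ held fixed. By (4), $\overline\Psi=0$. By (10),
$$\nabla\chi=\frac12\iint(\phi^y-\phi^{y'})\,k_yk_{y'}\,\nabla\log(k_y/k_{y'}).$$
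Here and below, labels are integrated against $\gamma$. Define the following functions, which do not depend on $Z$:
$$F_{yy'}(w,z)=\rho\,k_yk_{y'}\,\big(z\cdot\nabla\log(k_y/k_{y'})\big)(z\cdot\nabla\psi),\qquad S_y(w)=k_y\,\dot\rho.$$
Subtracting $\overline\Psi=0$ gives
$$
\int\tilde\chi\,\mathcal R\,d\theta=-\frac12\iint(\phi^y-\phi^{y'})\big(\widehat F_{yy'}-\overline F_{yy'}\big)-\int\phi^y\big(\widehat S_y-\overline S_y\big). \tag{14}
$$

*Flows between cells.* Put $O_{yy'}=\rho\,k_yk_{y'}$ and $I_{yy'}=\int O_{yy'}\|\nabla\psi\|^2d\gamma$. Then $\iint\overline O_{yy'}=1$ and $\iint I_{yy'}=I$. By (10) and Cauchy–Schwarz,
$$\|F_{yy'}\|_1^2\le16n^2\Gamma^2\,\overline O_{yy'}I_{yy'},\qquad\|F_{yy'}\|_2^2\le48n^2\Gamma^2e^\nu\,\overline O_{yy'}I_{yy'}.$$
The second bound uses $\sup O_{yy'}\le e^\nu\overline O_{yy'}$. Lemma 4 with $p=2$ now yields
$$\mathbb E\iint\frac{(\widehat F_{yy'}-\overline F_{yy'})^2}{\overline O_{yy'}}\le\frac{C\nu^2n^2\Gamma^2I}K. \tag{15}$$
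On the other hand, Corollary 1 gives
$$
\mathbb E\iint(\phi^y-\phi^{y'})^2\,\overline O_{yy'}\le2\,\mathbb E\iint(\phi^y-\phi^{y'})^2\,\widehat O_{yy'}+16e^{-\nu}\le4\mathcal V(\phi)+16e^{-\nu}. \tag{16}
$$
For the last step, fix $\theta$ and draw $y$ with density $k_y(Z\theta)$. The variance of $\phi^y$ is at most its mean squared distance from $\phi(\theta)$.

By (15), (16), and Cauchy–Schwarz, the first term of (14) has expectation at most
$$C\nu n\sqrt{(\mathcal V(\phi)+e^{-\nu})\,Q/K}.$$

*Changes of mass in the cells.* We have $\int\|S_y\|_1=\|\dot\rho\|_1$. Also $\dot\rho=\rho\dot\psi$, so $\|S_y\|_2\le e^{(2n+1)\beta}\sqrt J$. By Lemma 4 with $p=2$, the second term of (14) has expectation at most
$$\frac{C\nu}{\sqrt K}\big(\|\dot\rho\|_1+e^{-\beta}\sqrt Q\big).$$
Adding these two bounds to (13) and applying Lemma 5 proves the proposition. ∎

**Theorem 2 (Uniform equivalence).** There is an absolute constant $C$ with the following property. Under Assumption 1, for every $d$ and every $K\ge C\beta^{32}$,
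$$\mathbb E\,\sup_{t\ge0}\int\big|h_t(\theta)-\rho_t(Z\theta)\big|\,d\theta\le\frac{C\beta^{16}}{\sqrt K}. \tag{17}$$
Consequently, (3) holds for every $d$, $T\ge0$, and $K\ge2$.

*Proof.* Fix $t$. Multiply $\phi_t$ in Lemma 3 by the indicator of $\{Z:\dot D_t(Z)>0\}$. The result is still a test function; let $\mathcal E$ be its energy. By (8) and Proposition 1,
$$\mathbb E(\dot D_t)_+\le\frac{C\nu}{\sqrt K}\Big[n\big(\sqrt{n\mathcal E}+e^{-\beta/2}\big)\sqrt{Q_t}+\|\dot\rho_t\|_1\Big]-\frac\delta4\,\mathcal E.$$
The energy is finite by (7) and (8). Maximizing over $\mathcal E\ge0$ gives
$$\mathbb E(\dot D_t)_+\le\frac{C\nu^2n^3Q_t}{\delta K}+\frac{C\nu}{\sqrt K}\Big(ne^{-\beta/2}\sqrt{Q_t}+\|\dot\rho_t\|_1\Big).$$
Integrate over all $t\ge0$ using Lemma 2. Since $n\le C\beta^5$ and $\nu\le C\beta^6$,
$$\mathbb E\sup_tD_t\le\delta+\frac{C\beta^{32}}{\delta K}+\frac{C\beta^{14}}{\sqrt K}.$$
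The choice $\delta=\beta^{16}/\sqrt K$ proves (17).

The laws of $(Z,\theta_T)$ and $\mathsf{Enc}(W_T)$ have densities $h_T$ and $\tilde\rho_T$. This gives the second inequality in (3), which is trivial for smaller $K$. The first inequality follows by applying the map $(Z,\theta)\mapsto Z\theta$. ∎

The supremum in (17) is inside the expectation. A typical pool is therefore accurate at all training times simultaneously.

### F. Optimality of the Rate

**Proposition 2 (Lower bound).** For every $V\in C_b^\infty$, every $T$, and every unit vector $v\in\mathbb R^d$, the standard start satisfies
$$\liminf_{K\to\infty}\sqrt K\,\operatorname{TV}\big((Z,\theta_T),\mathsf{Enc}(W_T)\big)\ge\frac{\big|\mathbb E(v\cdot W_T)^2-1\big|}{2e}.$$

*Proof.* Let $Y\sim\chi^2_{K-1}$ and $\xi\sim\mathcal N(0,1)$ be independent of each other and of $W_T$. The statistic $\|Z^\top v\|^2$ has the law of $Y+\xi^2$ under pool training. Under the encoding it has the law of $Y+(v\cdot W_T)^2$. As $K\to\infty$, we have $\mathbb Ee^{i(Y-K)/\sqrt K}\to e^{-1}$, and
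$$\mathbb Ee^{i(v\cdot W_T)^2/\sqrt K}-\mathbb Ee^{i\xi^2/\sqrt K}=\frac{i\,\big(\mathbb E(v\cdot W_T)^2-1\big)}{\sqrt K}+O(1/K).$$
The claim follows by testing with $\sin\big((\|Z^\top v\|^2-K)/\sqrt K\big)$. ∎

For $V(w)=-e^{-(v\cdot w)^2}$ and large $T$, the lower bound is positive. Thus the rate in Theorem 2 is optimal. For $V(w)=-\beta x\tanh(v\cdot w/x)$ with $x\to\infty$, the numerator tends to $\beta^2(1-e^{-T})^2$. Thus Theorem 1 is optimal in both $\beta$ and $K$ at any fixed positive horizon.

### G. Utility, Stability, and Unlearning

**Corollary 2 (Transfer of guarantees).** Let $V$ and $V^-$ be the rescaled objectives before and after a deletion. Suppose both satisfy Assumption 1. A superscript minus denotes training on $V^-$ from the standard start.

1. For every measurable $F:\mathbb R^d\to[0,1]$ and every $T$,
$$\mathbb E\,\big|\mathbb E[F(Z\theta_T)\mid Z]-\mathbb EF(W_T)\big|\le C\beta^{16}/\sqrt K.$$
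2. For every $T$,
$$\big|\operatorname{TV}\big((Z,\theta_T),(Z,\theta_T^-)\big)-\operatorname{TV}(W_T,W_T^-)\big|\le C\beta^{16}/\sqrt K.$$
3. Consider training on $V$ until time $T$ and then on $V^-$ for a fixed further time. Suppose the full-parameter result is within TV distance $\epsilon$ of $W^-_{T'}$. Then the state produced by pool training with the same schedule is within $\epsilon+C\beta^{32}/\sqrt K$ of $(Z,\theta^-_{T'})$.

*Proof.* We may assume that $K$ is large enough for the bounds to be nontrivial.

For the first claim, use (17) to replace $h_T$ by $\tilde\rho_T$. Then apply Lemma 4 to $\Psi=F\rho_T$ with $N=1$, $p=2$, and $\nu=2\beta$.

The second claim follows from (3), because encoding preserves TV distance.

For the third, replace the law of the state at time $T$ by $\mathsf{Enc}(W_T)$. This costs at most the error in (3), which further training cannot increase. The second phase then starts from $\psi_0=\log\rho_T+V^-$. This function has oscillation at most $3\beta$ and Lipschitz constant at most $\Gamma+\beta$. Theorem 2 therefore applies to the second phase with $\beta$ replaced by $C\beta^2$. Applying (3) to the retrained run and using the triangle inequality completes the proof. ∎

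### H. The Small-Step Limit

It remains to connect Algorithm 1 with pool training.

**Proposition 3 (Limit of Algorithm 1).** Suppose every sample loss belongs to $C_b^\infty$. Let $\eta,\mu\to0$ and let the clipping threshold tend to infinity, with $K,m,E,b,q,s,\tau$ fixed. For every $Z$ and $T$, the iterate $\theta^{\lfloor T/\Delta t\rfloor}$ converges in law to $\theta_T$. Hence, for every continuous $F:\mathbb R^d\to[0,1]$, Assumption 1 implies
$$\limsup\big|\mathbb EF(Z\theta^{\lfloor T/\Delta t\rfloor})-\mathbb EF(W_T)\big|\le C\beta^{16}/\sqrt K.$$

*Proof.* Fix $Z$. The central differences are uniformly bounded, so clipping is eventually inactive. Let $\Xi$ be the increment of $\theta$ in one round before rescaling. Local models move by $O(\sqrt\eta)$ in every fixed moment. Uniform sampling of clients, data, and seeds therefore gives, uniformly in $\theta$,
$$\mathbb E\,\Xi=-\frac{\eta E}{sK}Z^\top\nabla f+o(\eta)=-\frac{\Delta t}{K-1}Z^\top\nabla V+o(\eta),$$
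$$\mathbb E\,\Xi\Xi^\top=\frac{\eta^2Ebq\sigma^2}{s^2mK}\,I+o(\eta)=\frac{2\Delta t}{K-1}\,I+o(\eta),\qquad\mathbb E\|\Xi\|^3=O(\eta^{3/2}).$$

Extend a smooth function $\varphi$ on the sphere by $\varphi(x)=\varphi(x/\|x\|)$. On the sphere, its Euclidean gradient and Laplacian equal the spherical ones. Taylor expansion gives
$$\mathbb E\varphi(\theta+\Xi)-\varphi(\theta)=\Delta t\,\mathcal L_Z\varphi(\theta)+o(\Delta t),$$
uniformly in $\theta$. Smooth functions form a core for $\mathcal L_Z$. Uniform convergence of the discrete generators on a core implies convergence of the semigroups [21, Ch. 1, Thm. 6.5]. This proves the first claim. The second follows from dominated convergence over $Z$ and (3). ∎
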